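# Dominance, near-optimality and order smoothing of fixed non-stockout-probability policies for the lost-sales model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the periodic review lost-sales model with lead time $L$, holding cost $h$ and penalty cost $p$. In simulations the fixed non-stockout-probability ($FP_3$) policy beats the classical heuristics, comes close to the optimal cost and places very smooth orders. We prove results of all three kinds. For shifted exponential demand, every lead time and every service level, the $FP_3$-policy holds strictly less stock than both the base stock policy and the constant order policy with that service level. For this demand the best $FP_3$-policy costs at most $5/4$ times the optimum, whatever $L$, $p$ and $h$. For every log-concave demand density the ratio is at most $6/5+o(1)$ as $L\to\infty$, uniformly in the costs, and it tends to one whenever $p/(hL)$ tends to zero or infinity. Finally we establish the reverse bullwhip effect. At high service levels the standard deviation of the orders is of order $L^{-1/2}$. Up to logarithmic factors, no policy with comparable stock and lost sales orders more smoothly.

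**Subject classifications.** Inventory/production: lost-sales model, lead times, performance guarantees. Probability: random walks, stochastic orders.

**Keywords.** Lost-sales model, fixed non-stockout probability policy, log-concavity, reverse bullwhip effect.

## 1. Introduction

We consider the single-item lost-sales model with periodic review, a constant lead time and linear costs. Its optimal policy depends on every outstanding order and can be computed only for short lead times, so practice relies on simple policies. Base stock ($BS$) policies are asymptotically optimal as $p\to\infty$ with $L$ fixed (Huh et al. 2009). Constant order ($CO$) policies are asymptotically optimal as $L\to\infty$ with $p$ fixed (Goldberg et al. 2016, Xin and Goldberg 2016).

In this paper we study the $FP_3$-policy of van Donselaar et al. (1996). It sizes each order so that the probability of no stockout in the period of arrival equals a target $P_3$. Those authors observed that it needs less stock than the $BS$-policy. De Kok and Meijer (2023) found it to be the best of five policies in 97% of their instances, very close to optimal, and much smoother than demand. They also argued informally that it is asymptotically optimal in both regimes. To our knowledge none of these findings has been proved.

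For shifted exponential demand we show that the $FP_3$-policy strictly dominates both the $BS$-policy and the $CO$-policy (Theorem 1), and that it is within a factor $5/4$ of optimal (Theorem 2). Neither statement is asymptotic. For all log-concave demand densities we prove asymptotic optimality, also when $p$ and $L$ grow together, and a factor $6/5$ in the remaining regime where they are proportional (Theorem 4).

A further outcome concerns the volatility of the orders, which De Kok and Meijer regard as perhaps their most important practical finding. A $BS$-policy passes its sales on to the supplier, so at high service levels its orders vary as much as demand. We show that the $FP_3$-policy reduces the standard deviation to about $L^{-1/2}$, and that this cannot be improved beyond logarithmic factors (Theorem 3).

The closest earlier result is that of van Jaarsveld and Arts (2024). They prove that the projected inventory level policy dominates the $CO$-policy under exponential demand and is asymptotically optimal as $p\to\infty$. They do not prove that it dominates the $BS$-policy. Moradi et al. (2025) extend their comparison with the $CO$-policy to other demand distributions, up to an additive constant. The uniform guarantees known for periodic review hold for general demand: $2$ for dual balancing (Levi et al. 2008) and $7/3$ for capped base stock policies (a preprint of Xin, reported in Tong and Xu 2026). For continuous review with Poisson demand, Hu (2026) obtains $\sqrt2$ for $BS$, and Tong and Xu (2026) obtain an asymptotic factor $1.249$ for the better of $BS$ and $CO$. Disney et al. (2021) compute the order variance of a lost-sales order-up-to policy with unit lead time.

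The remainder is organized as follows. Section 2 gives the model and section 3 a lower bound on the optimal cost. In section 4 we derive two general properties of the $FP_3$-policy and apply them to shifted exponential demand. Section 5 treats order volatility and section 6 the cost asymptotics. Section 7 concludes. The appendices verify the numerical inequalities.

## 2. Model

Let $L\ge1$ and $n=L+1$. Let $\mathcal F_t$ be the history up to the end of period $t$. The order $q_t$ that arrives at the start of period $t$ is placed at the start of period $t-L$, so it is $\mathcal F_{t-n}$-measurable. Demands $D_t$ are i.i.d., and
$$J_t=(J_{t-1}+q_t-D_t)^+,\qquad \ell_t=(D_t-J_{t-1}-q_t)^+ .$$
A stockout occurs if $\ell_t>0$. The system starts empty. We measure costs in units of $h$, so the long-run average cost is $u+c\lambda$. Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $c$ | cost ratio $p/h$ |
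| $\mu,\ \sigma$ | mean and standard deviation of demand per period |
| $J_t,\ \ell_t$ | stock at the end of period $t$, sales lost in period $t$ |
| $u,\ \lambda,\ r$ | mean stock, mean lost sales, mean order $r=\mu-\lambda$ |
| $\alpha$ | target stockout probability $1-P_3\in(0,1)$ |
| $C^*$ | optimal long-run average cost |
| $C^{F},\ C^{BS},\ C^{CO}$ | infimum of the cost over $FP_3$-, $BS$- and $CO$-policies |
| $X_k,\ S_k$ | i.i.d. copies of demand, and $S_k=\sum_{i\le k}(X_i-\mu)$ |
| $K$ | constants that depend only on the demand distribution |

*Table 1. Notation*

Throughout, demand has a log-concave density. This includes both families that De Kok and Meijer fit when $\sigma\le\mu$. Subtracting the minimum possible demand from every demand and every order changes neither stock nor lost sales, and our lower bounds involve only the centred sums $S_k$. We therefore take the minimum demand to be $0$.

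Log-concavity gives
$$E(D-x)^+\le\mu P\{D>x\},\qquad x\ge0. \tag{1}$$
It also implies that $D$ has an exponential moment, that $S_k$ has a log-concave density, and that $P\{S_k>0\}\ge1/e$ (Grünbaum's inequality). By Hölder's inequality with fourth moments we can fix $\eta>0$ such that $ES_k^+=ES_k^-\ge3\eta\sqrt k$ for all $k$. We choose $\eta$ so that this also holds for the centred sums of all small exponential tilts of $D$.

We need the following cycle identity (cf. Takács 1967). If $R_k=S_k+vk$ for a constant $v$, then
$$E\Big[\big(\min_{1\le k\le m}R_k\big)^+\,\Big|\,R_m\Big]=R_m^+/m. \tag{2}$$
To see this, let $R_m>0$, reverse the increments and extend them periodically. The $m$ cyclic versions of $(\min_kR_k)^+$ are then the increments of the running maximum over one period, and these add up to $R_m$.

## 3. Optimal policy

There is an optimal policy with bounded inventory position (Huh et al. 2011; see Xin and Goldberg 2016, section 2.1). Let $(u^*,\lambda^*)$ be a limit point of its time-averaged expected stock and lost sales, so that $C^*\ge u^*+c\lambda^*$. Lemma 1 turns every stopping time into a linear constraint on this pair.

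**Lemma 1.** *Let $m\le n$ and let $\zeta\ge1$ be a stopping time for $(X_k)$ with $P\{\zeta>m\}>0$. Put*
$$c_\zeta=\frac{E[\min(\zeta,m)]}{P\{\zeta>m\}}-m,\qquad V_\zeta=E[S_m\mid\zeta>m].$$
*Then $u^*+c_\zeta\lambda^*\ge V_\zeta$.*

*Proof.* Fix $t$ and take $X_k=D_{t+1-k}$. For $k\le m$,
$$J_t\ge J_{t-k}+(q_{t-k+1}+\dots+q_t)-(X_1+\dots+X_k).$$
Use this on $\{\zeta=k\}$, and use $J_t\ge0$ on $\{\zeta>m\}$. Since $k\le n$, the event $\{\zeta=k\}$ is independent of $J_{t-k}$ and of the orders shown. Taking expectations and averaging over $t$ gives
$$u^*\ge u^*P\{\zeta\le m\}-E[S_\zeta+\lambda^*\zeta;\,\zeta\le m].$$
By optional stopping, $-E[S_\zeta;\zeta\le m]=E[S_m;\zeta>m]$. Rearranging proves the lemma. ∎

Stopping only at time $m$, when $S_m\le z$, recovers the newsvendor bound of Janakiraman et al. (2007):
$$C^*\ge E[S_m\mid S_m>z],\qquad\text{where } P\{S_m>z\}=\frac m{m+c}. \tag{3}$$
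Stopping earlier exploits the mean stock at intermediate dates, as Tong and Xu (2026) do in a different form.

## 4. Fixed non-stockout probability policy

### 4.1. General properties

When $q_t$ is placed, define
$$\xi_k=q_t+\dots+q_{t-k+1}\quad(k\le L),\qquad \xi_n=J_{t-n}+q_{t-L}+\dots+q_t .$$
Thus $\xi_n$ is the inventory position. With $X_k=D_{t+1-k}$, Lindley's recursion gives $\ell_t=\big(\min_{k\le n}(X_1+\dots+X_k-\xi_k)\big)^+$. The stockout probability and the expected lost sales, given $\mathcal F_{t-n}$, are therefore
$$\Pi(\xi)=P\{X_1+\dots+X_k>\xi_k,\ k\le n\},\qquad \Gamma(\xi)=\int_0^\infty\Pi(\xi+y\mathbf 1)\,dy .$$
The $FP_3$-policy chooses $q_t$ such that $\Pi(\xi)=\alpha$. Marginals of log-concave functions are log-concave (Prékopa 1973), so **$\Pi$ and $\Gamma$ are log-concave in $\xi$**. Lemma 2 allows us to work in steady state.

**Lemma 2.** *The $FP_3$-order is unique and non-negative. It satisfies $P\{D>q_t\}\ge\alpha$ and $P\{X_1+\dots+X_n>\xi_n\}\ge\alpha$. The long-run average cost equals the cost of some steady state. The rate $\lambda$ is the same in all steady states, is continuous in $\alpha$, and satisfies $\alpha^2/K\le\lambda\le\mu\alpha$.*

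*Proof.* As a function of a real order, $\Pi$ is continuous and log-concave and falls from 1 to 0. So it takes the value $\alpha$ exactly once. After sales $z$, a zero order leads to the vector $(0,\xi_1,\dots,\xi_{L-1},\xi_n-z)\le\xi$, where $\Pi\ge\alpha$. Hence the next order is non-negative, and so is the first. The two bounds follow from the definition of $\Pi$. Thus $\xi$ is a Feller chain on a compact set, and the limit points of its time-averaged laws are stationary.

Let $A_t$ be the cumulative arrivals and $Z_t=\min(Z_{t-1}+D_t,A_t)$ the cumulative sales. The equation $\Pi=\alpha$ makes $A_t$ a non-decreasing function of $(A_{t-1},\dots,A_{t-L},Z_{t-n})$ that commutes with adding a constant. Two copies with the same demands therefore stay within a bounded distance, and $\lambda$ does not depend on the initial state. Continuity in $\alpha$ follows by compactness.

Finally, (1) gives $\Gamma\le\mu\Pi$. The density is bounded, so $P\{\ell>y\}\ge\alpha-Ky$, which gives $\lambda\ge\alpha^2/K$. ∎

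Since $\log\Pi$ is concave and constant under the policy, Jensen's inequality gives our first tool:
$$\alpha\le\Pi(\bar\xi),\qquad \bar\xi=E\xi=(r,2r,\dots,Lr,\ u+nr). \tag{4}$$
The second tool extends the moment identity of Kingman (1962) to orders that respond to demand with a delay.

**Lemma 3.** *In steady state, let $\hat J=E[J_0\mid\mathcal F_{-n}]$, $\hat\ell=E[\ell_0\mid\mathcal F_{-n}]$ and $\Delta Y=E[Y\mid\mathcal F_0]-E[Y\mid\mathcal F_{-1}]$. Then*
$$2E[\hat J\hat\ell]=\sigma^2-E(\ell_0-\hat\ell)^2-E(\Delta J_L)^2 .$$

*Proof.* Put $x_k=\Delta\ell_k$ and $y_k=\Delta J_k$ for $0\le k\le L$, and put $y_{-1}=\mu-D_0$. The orders $q_0,\dots,q_L$ are $\mathcal F_{-1}$-measurable, so the balance equation gives $y_k-y_{k-1}=x_k$. Hence $2x_ky_k=y_k^2-y_{k-1}^2+x_k^2$. Orthogonality of martingale differences and stationarity give
$$0=E[J_0\ell_0]=E[\hat J\hat\ell]+\sum_{k=0}^LE[x_ky_k],\qquad \sum_{k=0}^LEx_k^2=E(\ell_0-\hat\ell)^2 .$$
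Substituting and telescoping completes the proof. ∎

### 4.2. Comparison with the base stock and constant order policies

In the rest of this section demand is shifted exponential. After shifting and scaling it is exponential with mean 1. By the memoryless property $\Gamma=\Pi$, so for every policy the stockout probability equals $\lambda$.

Let $N$ be Poisson with mean $s$, and write $\psi_j(s)=P\{N=j\}$, $\psi=\psi_L(s)$ and $w=P\{N<L\}$.

**Lemma 4.** *Let $s\ge Lr>0$. Let $G$ be the event that $X_1+\dots+X_k>kr$ for $k\le L$ and $X_1+\dots+X_n>s$. Then $P(G)=\psi+(1-r)w$. If $r=1$, then*
$$E[S_n;G]=\tfrac1sE[(s-N)^2;N\le L]=(s-L)\psi+w .$$

*Proof.* The partial sums form a Poisson process with $N$ points in $[0,s]$, and $G$ requires $N\le L$. Given $N=j\le L$, the event $G$ says that the $i$th of $j$ ordered uniform points exceeds $ir$ for all $i$. By the ballot theorem (Takács 1967) this has probability $1-jr/s$. The conditional mean of $S_n$ is $s-j$, wherever these points lie. Now sum over $j$, using $j\psi_j=s\psi_{j-1}$ and $\sum_{j\le k}(s-j)\psi_j=s\psi_k$. ∎

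It turns out that the $BS$-policy meets the bound (4) with equality, while the $CO$-policy lacks the last term of Lemma 3.

**Theorem 1 (Dominance).** *Let demand be shifted exponential, $L\ge1$ and $\alpha\in(0,1)$. The $FP_3$-policy holds strictly less stock than both the $BS$-policy and the $CO$-policy with stockout probability $\alpha$, and all three have the same lost sales. In particular, $C^F<\min(C^{BS},C^{CO})$ for all $p,h>0$.*

*Proof.* We have $\lambda=\alpha$ and $r=1-\alpha$.

*Constant orders.* By the Pollaczek–Khinchine formula the $CO$-policy holds $r^2/(2\alpha)$. Under the $FP_3$-policy $\hat\ell=\alpha$ and $E\ell_0^2=2\alpha$, so Lemma 3 reads
$$2\alpha u=r^2-E(\Delta J_L)^2 .$$
The last term is positive, because $E[J_L\mid\mathcal F_0]$ is strictly increasing in $J_0$, and $J_0$ is not $\mathcal F_{-1}$-measurable.

*Base stock.* Under base stock level $s$, cumulative sales obey $Z_t=\min(Z_{t-1}+D_t,\,Z_{t-n}+s)$. As in Lemma 2, the sales rate does not depend on the initial state.

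A stationary law for the last $L$ sales is that of i.i.d. exponentials conditioned on having sum at most $s$ (cf. Karlin and Scarf 1958 for $L=1$). Indeed, fix the most recent $L-1$ sales, with sum $s-t$. The oldest sale $Y$ has $P\{Y>x\}=(e^{-x}-e^{-t})/(1-e^{-t})$, and the new sale $\min(D,t-Y)$ has the same law. Under this law the stockout probability is
$$\mathcal B(s)=\frac{\psi}{1-w}=\Big(\sum_{i\ge0}\frac{L!\,s^i}{(L+i)!}\Big)^{-1},$$
which decreases strictly from 1 to 0. The mean stock is $s-n(1-\mathcal B(s))$.

Now let $s=u+nr$ be the mean inventory position of the $FP_3$-policy. By (4) and Lemma 4, $\alpha\le\psi+\alpha w$, that is, $\alpha\le\mathcal B(s)$. Hence $u\le\mathcal B^{-1}(\alpha)-nr$, which is the stock of the $BS$-policy.

Suppose equality holds. Then it holds in Jensen's inequality, so almost surely $\Pi=\alpha$ on the segment from $\bar\xi$ to $\xi$. On ordered vectors $e^{\xi_n}\Pi(\xi)$ is a polynomial, so $\xi_n$ must be almost surely constant. Each order then equals the last sale $z$, and the next vector is $(z,\xi_1+z,\dots,\xi_{L-1}+z,\xi_n)$. At this vector $\Pi$ is strictly decreasing in $z$, and $z$ is random whenever stock is available. This contradicts $\Pi=\alpha$.

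*Costs.* The minimum $C^{CO}=\sqrt{2c+1}-1<c$ is attained at some $\alpha\in(0,1)$. The best $BS$-policy either has such an $\alpha$ or costs at least $c$. The last claim follows. ∎

### 4.3. Benchmarking against the optimal policy

We now combine Theorem 1 with Lemma 1.

**Theorem 2 (Uniform guarantee).** *Let demand be shifted exponential. Then $C^F\le\frac54C^*$ for all $L\ge1$ and $p,h>0$.*

*Proof.* By Theorem 1 it suffices to bound $\min(C^{BS},C^{CO})$. Put $H(V)=\frac54V+\frac{25}{32}V^2$. Then $C^{CO}\le\frac54V$ if and only if $c\le H(V)$.

For $s\ge L$, stop at the first $k\le L$ with $S_k\le0$, or at time $n$ if $X_1+\dots+X_n\le s$. Lemma 4 gives $P\{\zeta>j\}=\psi_j(j)$ for $j\le L$, and $P\{\zeta>n\}=\psi$. Hence
$$c_\zeta=\frac{B_L}{\psi}-n,\qquad V_\zeta=V:=s-L+M,$$
where $B_L=1+\sum_{j=1}^L\psi_j(j)$ and $M=w/\psi$. Let $c_L$ and $\rho_L$ be the values of $c_\zeta$ and $V$ at $s=L$. Lemma 1 also applies with any $k\le L$ in place of $L$, so $u^*+c_k\lambda^*\ge\rho_k$.

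*Case 1: $c\le c_1=e-1$.* By (3) with $m=1$, $C^*\ge\log(1+c)$. For $V\in[0,1]$ we have $e^V-1\le V+(e-2)V^2\le H(V)$. Hence $c\le H(C^*)$.

*Case 2: $c_1<c\le c_L$.* Then $c$ is a convex combination of $c_k$ and $c_{k+1}$ for some $k<L$, and $C^*$ is at least the same combination of $\rho_k$ and $\rho_{k+1}$. Appendix A shows that, for all $k\ge1$,
$$c_k\le H(\rho_k)-\tfrac1{10},\qquad 0<\rho_{k+1}-\rho_k\le\tfrac23 . \tag{5}$$
On an interval of length $\frac23$, the chord of $H$ exceeds $H$ by at most $\frac{25}{288}<\frac1{10}$. So again $c\le H(C^*)$.

*Case 3: $c>c_L$.* Choose $s>L$ with $c_\zeta=c$, so that $C^*\ge V$. By Cauchy–Schwarz and Lemma 4,
$$(s\psi)^2=\big(E[s-N;N\le L]\big)^2\le(\psi+w)\,s\psi V,$$
so $(1+M)V\ge s$. Differentiation gives $dV/ds=(s-L)(1+M)/s$. Hence $d(V^2)/ds\ge2(s-L)$ and $V^2\ge\rho_L^2+(V-M)^2$. Also, $M$ decreases in $s$. Thus
$$0<M\le\rho_L,\qquad V\ge\frac{\rho_L^2+M^2}{2M}. \tag{6}$$

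The $BS$-policy with level $s$ costs $s-n+(n+c)\mathcal B(s)=s-n+B_L/(1-w)$. Suppose that this cost and $C^{CO}$ both exceed $\frac54V$. Then
$$\frac{B_L}{1-w}>U:=1+M+\frac V4,\qquad \frac{B_L}{w}=\frac{n+c}M>W:=\frac{n+H(V)}M .$$
Adding the reciprocals gives $B_L>UW/(U+W)$. But Appendix A shows that (6) implies
$$UW/(U+W)\ge B_L. \tag{7}$$
This contradiction proves the theorem. ∎

## 5. Volatility of the replenishment process

We return to general log-concave demand. When $q_0$ is placed, the earlier periods in the pipeline have stockout probabilities
$$a_k=P\{\ell_{-k}>0\mid\mathcal F_{-n}\},\qquad a_0=\alpha .$$
We first show that $a_k$ is still close to $\alpha$. We then show that $q_0$ is monotone in $(a_k)$, and trap it between two deterministic order schedules.

Put $\Lambda=\log(n/\alpha)$. In Lemmas 5 to 9 we assume that $\Lambda$ is large and that $\Lambda^{22}\le\sqrt n$. A quantity is *negligible* if it is at most $Ke^{-\Lambda^2/K}$. It remains negligible when multiplied by a fixed power of $n/\alpha$. By Bernstein's inequality, the events $\{|S_k|>\Lambda^2\sqrt k\}$ and, for $k\le n$, $\{|S_k|>\Lambda\sqrt n\}$ have negligible probability.

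### 5.1. Stockout probabilities within the lead time

Lemma 5 says that a stockout depends weakly on the initial stock and strongly on the most recent orders.

**Lemma 5.** *Let $G=\{S_i>b_i,\ i\le m\}$ with $m\le n$ and $b_i\in[-\infty,\infty)$, and suppose that $P(G)\ge\alpha/3$.*

*(a) Let $m\ge n/2$, and let $g(y)$ be the probability of $G$ when $b_m$ is replaced by $y$. Then $\log g$ is $\gamma$-Lipschitz on $(-\infty,b_m+1/\gamma]$, where $\gamma=K\Lambda/\sqrt n$.*

*(b) Let $k\le m$, $b_k\ge-\eta\sqrt k$ and $n^{-1/2}\le\varepsilon\le k^{-1/2}$. Lowering each $b_i$ by $\varepsilon\min(i,k)$ multiplies $P(G)$ by at least $\exp(\varepsilon\sqrt k/\Lambda^3)$.*

*Proof.* For small $\theta\ge0$, let $X^\theta$ have the exponentially tilted density $f_\theta$, with distribution function $F_\theta$ and mean $\mu_\theta$. Couple it with $X$ by quantiles. A quantile $x$ moves with speed
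$$\frac1{f_\theta(x)}\int_x^\infty(y-\mu_\theta)f_\theta(y)\,dy\le K(1+x).$$
The bound holds because the integral is at most $K(1+x)\min(F_\theta,1-F_\theta)$, while log-concavity gives $f_\theta\ge\min(F_\theta,1-F_\theta)/K$. Hence $0\le X^\theta-X\le K\theta(1+X)$.

(a) Tilt all $m$ demands by $\theta=1/(\Lambda\sqrt n)$. The increases are non-negative, with mean at least $\theta/K$ and second moment at most $K\theta^2$. Except with probability $e^{-n/K}$, their total is therefore at least some $y_1=\sqrt n/(K\Lambda)$.

The likelihood ratio is at most $e$ on $\{S_m\le\Lambda\sqrt n\}$, and the complement has negligible tilted probability. So $g(y)\le e\,g(y+y_1)$ up to a negligible term. It follows that $g(y+y_1)\ge g(y)/3$ whenever $g(y)\ge\alpha/9$. Apply this at $b_m$ and at $b_m+y_1$, and use the concavity of $\log g$.

(b) Tilt the first $k$ demands by $\theta\le\theta_1=\varepsilon/(K\Lambda^2)$. Then $X^\theta\le X+\varepsilon$ unless $X>\Lambda^2$. So the new probability is at least $P^{\theta_1}(G)$, up to a negligible term.

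The event $G$ is increasing and implies $S_k>b_k$. By the inequality of Harris (1960),
$$E^\theta[S_k-b_k;G]\ge P^\theta(G)\,E^\theta(S_k-b_k)^+ .$$
Therefore
$$\frac{d}{d\theta}\log P^\theta(G)=E^\theta[S_k\mid G]-E^\theta S_k\ge E^\theta(b_k-S_k)^+\ge2\eta\sqrt k-K\theta k\ge\eta\sqrt k .$$
Integration gives a factor of at least $\exp(2\varepsilon\sqrt k/\Lambda^3)$, which absorbs the negligible term. ∎

**Lemma 6.** *Let $\delta=\Lambda^4/\sqrt n$. Outside an event of negligible probability, $|\log(a_k/\alpha)|\le\delta\sqrt k$ for all $k\le n/\Lambda^8$.*

*Proof.* Fix $k$. The martingale $M_j=P\{\ell_{-k}>0\mid\mathcal F_{-n-k+j}\}$ has $M_0=\alpha$ and $M_k=a_k$. All relevant orders are known at $j=0$. So $M_{j+1}$ is a function $g$ as in Lemma 5(a), evaluated at a known constant plus the new stock. That stock is a non-increasing, 1-Lipschitz function of the new demand $D$.

If $M_j\ge\alpha/e$, then $M_{j+1}\ge\alpha/3$ at $D=\Lambda^2$. By Lemma 5(a), $\log M_{j+1}$ is then $\gamma$-Lipschitz in $D\ge0$. Thus $\log(M_{j+1}/M_j)$ is a centred term of size at most $\gamma(D+\mu)$, minus a term in $[0,K\gamma^2]$.

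Stop when $M_j<\alpha/e$. By Bernstein's inequality for martingales, $|\log(M_j/\alpha)|\le2\gamma\Lambda^2\sqrt k$ for all $j\le k$ up to the stop, except with negligible probability. This bound is less than $\delta\sqrt k\le1$, so the stop does not occur. A union bound over $k$ completes the proof. ∎

### 5.2. Bounds on the order

Write $Y\preceq Y'$ if each difference of two quantiles of $Y$ is at most the corresponding difference for $Y'$. This is the dispersive order. It is preserved when an independent variable with a log-concave density is added to both sides (Lewis and Thompson 1981). The next lemma adapts the stretching argument of Kolmogorov et al. (1937).

**Lemma 7.** *Run two systems with deterministic real orders through periods $-N+1,\dots,0$, where $N\ge2$. Let their initial values be supported on intervals and satisfy $J_{-N}\preceq J'_{-N}$. Suppose that their stockout probabilities satisfy $a_k\ge a'_k$ for $1\le k<N$, that $a_1>0$, and that $a_0=a'_0\in(0,1)$. Then $J_{-1}$ is stochastically smaller than $J'_{-1}$, and*
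$$q_0\ge q'_0,\qquad E\ell_0\le E\ell'_0 .$$

*Proof.* Let $\chi$ be the quantile function of $J_{-k-1}-D_{-k}$. It is continuous and strictly increasing. Up to a constant, the quantile function of $J_{-k}$ is $\chi(\max(\cdot,a_k))$. So subtracting demand and then truncating preserves $\preceq$, and by induction $J_{-1}\preceq J'_{-1}$.

Since $J_{-1}$ has an atom at 0 and $J'_{-1}\ge0$, the stochastic order follows. With $a_0=a'_0$ it gives $q_0\ge q'_0$. Finally, for $k=0$ we have $E\ell_0=\int_0^{a_0}(\chi(a_0)-\chi(x))\,dx$, which is monotone in the dispersive order. ∎

Both comparison schedules are built from $\omega(k)=k\log(n/k)$, which satisfies
$$\omega(i)+\omega(k)-\omega(i+k)\ge\min(i,k). \tag{8}$$

**Lemma 8.** *If $\alpha$ is small enough, there are numbers*
$$\tilde q\le\mu+K\big(\alpha\sqrt{\log(1/\alpha)}+\Lambda^{10}/\sqrt n\big),\qquad\tilde\ell\ge\alpha/K$$
*such that, except with negligible probability,*
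$$q_0\le\tilde q,\qquad \tilde\ell\le\Gamma(\xi)\le\tilde\ell\,e^{K(\tilde q-q_0)} .$$

*Proof.* Let $\varepsilon=\Lambda^7/\sqrt n$ and $N=\lfloor\min\{(\eta/(\mu\alpha))^2,\ n/\Lambda^{18}\}\rfloor$. Start a system empty at the end of period $-N$. Let its last $k$ orders add up to $k\mu+d(k)$, where $d(k)=vk+\varepsilon\omega(k)$. Its stockout probabilities are
$$\tilde a_k=P\{S_i>d(k+i)-d(k),\ i\le N-k\}.$$
For $v=0$ we have $d(i)\le\varepsilon\Lambda i$, so (1) and (2) give
$$\mu\tilde a_0\ge E(S_N-\varepsilon\Lambda N)^+/N\ge\eta/\sqrt N\ge\mu\alpha .$$
We can therefore choose $v\ge0$ with $\tilde a_0=\alpha$. Since $P\{S_N>vN\}\ge\alpha$, we have $v\le K\sqrt{\log(1/\alpha)/N}$. So the last order $\tilde q=\mu+d(1)$ obeys the stated bound.

By (8), $d(k+i)-d(k)\le d(i)-\varepsilon\min(i,k)$. Lemma 5(b) now gives $\tilde a_k\ge\alpha e^{\delta\sqrt k}$. In particular, the expected lost sales of this system in period 0 satisfy $\tilde\ell\ge\tilde a_1E(D-\tilde q)^+\ge\alpha/K$.

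On the event of Lemma 6 we have $\tilde a_k\ge a_k$. Apply Lemma 7 conditionally on $\mathcal F_{-n}$. It yields $q_0\le\tilde q$ and
$$\tilde\ell\le\Gamma(\xi)\le E(D-\tilde J_{-1}-q_0)^+ .$$
The right-hand side is log-concave in $q_0$, with value $\tilde\ell$ and slope $-\alpha$ at $\tilde q$. This gives the last bound. ∎

**Lemma 9.** *Let $\varepsilon=\Lambda^{20}(\alpha+n^{-1/2})$ and suppose that $\varepsilon\le\Lambda^{-2}$. Then $q_0\ge\mu-\varepsilon\Lambda$, except with negligible probability.*

*Proof.* Let $N=\lfloor n/\Lambda^8\rfloor$ and $d(k)=-\varepsilon\omega(k)$. Start a system at the end of period $-N$ with a constant minus the sum of the preceding $n-N$ demands, without truncation. By the induction in Lemma 7, this value dominates $J_{-N}$, given $\mathcal F_{-n}$, in the dispersive order. Let the last $k$ orders add up to $k\mu+d(k)$. For a free parameter $y$, the stockout probabilities are
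$$\tilde a_k=P\{S_i>d(k+i)-d(k)\text{ for }i<N-k,\ \ S_{n-k}>y-d(k)\}.$$
Since $d(i)\le-\varepsilon i$, (1) and (2) give $P\{S_i>d(i),\ i<N\}\ge\varepsilon/\mu>e\alpha$. So we can choose $y$ with $\tilde a_0=\alpha$. Harris's inequality then gives $P\{S_n>y\}<1/e$, and hence $y>0$.

By Lemmas 6 and 7 it suffices to show that $\tilde a_k\le\alpha e^{-\delta\sqrt k}$ for $1\le k<N$. As $\delta\sqrt k\le1$, we may assume $\tilde a_k\ge\alpha/e$. Since $\tilde a_k\le P\{S_{n-k}>\varepsilon k\}$, this forces $\varepsilon k<\Lambda\sqrt n$, so $k<n/\Lambda^{19}$. Consider
$$G=\{S_i>d(i)+\varepsilon\min(i,k)\text{ for }i<N,\ \ S_{n-k}>y+\varepsilon k\}.$$
By (8), $\tilde a_k\le P(G)$ up to a negligible term, because the added constraints with $i\ge N-k$ have thresholds below $-\Lambda\sqrt n$.

Put $g(x)=P\{S_i>d(i)\text{ for }i<N,\ S_{n-k}>x\}$. Apply Lemma 5(b) to $G$ with $k'=\min\{k,\lfloor(\eta/(\varepsilon\Lambda))^2\rfloor\}$ in place of $k$. This gives
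$$g(y)\ge P(G)\exp(\varepsilon\sqrt{k'}/\Lambda^3)\ge P(G)\,e^{3\delta\sqrt k}.$$
The last step is clear if $k'=k$. Otherwise the first exponent is at least $\eta/(2\Lambda^4)$, while $\delta\sqrt k\le\Lambda^{-11/2}$.

Finally, $\alpha=Eg(y-S_k)$. By Lemma 5(a), restricted to $\{|S_k|\le\Lambda^2\sqrt k\}$, this is at least $g(y)e^{-\delta\sqrt k}$. Hence $P(G)\le\alpha e^{-2\delta\sqrt k}$, which leaves room for the negligible term. ∎

With these bounds we can determine the volatility of the orders.

**Theorem 3 (Reverse bullwhip effect).** *Let demand have a log-concave density, and let $n=L+1$ and $\Lambda=\log(n/\alpha)$.*

*(a) For all $L$ and $\alpha$, the steady-state $FP_3$-order has standard deviation at most $K\Lambda^{23}(\alpha+n^{-1/2})$.*

*(b) Let $\Lambda\le n$ and $\alpha\le1/(K\sqrt{n\Lambda})$. Consider any policy in steady state whose mean stock and mean lost sales are at most twice those of the $FP_3$-policy. Its orders have standard deviation at least $1/(K\sqrt{n\Lambda})$.*

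*Proof.* (a) By Lemma 2, $0\le q_0\le K\Lambda$. This suffices if $\Lambda$ is bounded or if $\Lambda^{22}(\alpha+n^{-1/2})>1$. Otherwise Lemmas 8 and 9 give $|q_0-\mu|\le K\Lambda^{21}(\alpha+n^{-1/2})$, except with negligible probability.

(b) By Lemma 2 the $FP_3$-policy has $u=E\xi_n-n\mu+n\lambda\le K_1\sqrt{n\Lambda}$. Let $\sigma_q$ be the order standard deviation of the other policy. Its stock is at least the positive part of its arrivals minus the demand over the last $m$ periods. Hence
$$2K_1\sqrt{n\Lambda}\ge ES_m^--mE(\mu-q)^+\ge3\eta\sqrt m-m(2\mu\alpha+\sigma_q).$$
Taking $m=\lceil K_1^2n\Lambda/\eta^2\rceil$ gives $2\mu\alpha+\sigma_q\ge\eta/\sqrt m$, and the claim follows. ∎

For example, if $\alpha=L^{-b}$ with $b>1/2$, the $FP_3$-orders have standard deviation $L^{-1/2+o(1)}$. Under a $BS$-policy with the same service level it tends to $\sigma$.

## 6. Asymptotic behaviour of the $FP_3$-policy

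In section 4.2 we used that a fixed stockout probability also fixes the expected lost sales. Lemma 8 shows that this remains almost true for general demand.

**Lemma 10.** *Let $n\to\infty$, and let the targets be such that $\lambda\to0$ and $\lambda\ge1/n$. With $R_n=S_n+n\lambda$,*
$$u\le(1+o(1))\frac{\sigma^2}{2\lambda},\qquad \lambda\le(1+o(1))\frac{E[R_n;R_n>u]}n .$$

*Proof.* By Lemma 2, $\alpha\to0$, $\Lambda=O(\log n)$ and $\xi_n\le Kn$. In Lemma 8, the difference $\tilde q-q_0$ is non-negative outside a negligible event, and its mean $\tilde q-\mu+\lambda$ tends to 0. Hence $\Gamma(\xi)/\tilde\ell\to1$ in probability. This ratio is bounded, because $\Gamma\le\mu\alpha$. So $\lambda/\tilde\ell\to1$.

Lemma 3 gives $2\tilde\ell u\le\sigma^2+o(1)$, which is the first bound.

The set $\{\Gamma\ge\tilde\ell\}$ is convex. It therefore contains the mean of $\xi$ conditioned on the event of Lemma 8, and this mean differs negligibly from $\bar\xi$. Since $\Gamma$ is 1-Lipschitz, $\lambda\le(1+o(1))\Gamma(\bar\xi)$. By (2), with $R_k=S_k+k\lambda$,
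$$\Gamma(\bar\xi)\le E\big[(\min_{k\le n}R_k)^+;R_n>u\big]=E[R_n;R_n>u]/n .$$
This is the second bound. ∎

For a fixed target, the policy turns into a $CO$-policy. Let $u(r)$ and $\alpha(r)$ be the mean stock and the stockout probability under the constant order $r\in(0,\mu)$. By Spitzer's formulas both are continuous, and $\alpha(r)$ is strictly decreasing.

**Lemma 11.** *Fix $r_0\in(0,\mu)$, let $\alpha=\alpha(r_0)$, and let $L\to\infty$. Then $\limsup u\le u(r_0)$, $\lambda\to\mu-r_0$, and $q_0\to r_0$ in mean square.*

*Proof.* Take $r'\in(r_0,\mu)$. Run the constant order $r'$ from an empty system until the first period in which its stockout probability is at most $\alpha$. This takes a fixed number of periods. Lower the last order until that probability equals $\alpha$.

All earlier stockout probabilities exceed $\alpha$ by a fixed margin. So Lemmas 6 and 7 give $q_0\le r'$, except with negligible probability. (If the run lasts one period, Lemma 2 gives this directly.)

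Apply this bound to the last $n^2$ orders, and recall that $J_t\le Kn$. Except with negligible probability, the available stock $I=J_{-1}+q_0$ is then at most the available stock $I'$ of the stationary system with constant order $r'$ and the same demands. Thus $u\le u(r')+o(1)$.

With $F$ the distribution function of demand, we also get $E|F(I')-F(I)|\le\alpha-\alpha(r')+o(1)$. For $x\ge0$, $E(D-x)^+$ is a uniformly continuous function of $F(x)$. Letting $r'\downarrow r_0$ therefore gives the first two claims. The third follows because $q_0$ is bounded, $Eq_0\to r_0$, and $(q_0-r_0)^+\to0$ in probability. ∎

We can now treat all regimes together.

**Theorem 4 (Asymptotic optimality).** *Let demand have a log-concave density.*

*(a) $C^F/C^*\to1$ along every sequence of instances for which $p/(hL)$ tends to $0$ or to $\infty$.*

*(b) $\displaystyle\limsup_{L\to\infty}\ \sup_{p,h>0}\ C^F/C^*\le6/5$.*

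*Proof.* By passing to subsequences it suffices to treat five cases.

*Case 1: $c\to0$.* Letting $\alpha\to1$ shows that $C^F\le c\mu$. By (3) with $m=1$, $C^*\ge(1-o(1))c\mu$.

*Case 2: $c\to c_0\in(0,\infty)$ and $L\to\infty$.* Replacing $c$ by $c_0$ changes all costs by a factor $1+o(1)$. The best constant order lies in $(0,\mu)$, and $C^{CO}/C^*\to1$ (Xin and Goldberg 2016, Theorem 1). Lemma 11 gives $\limsup C^F\le C^{CO}$.

*Case 3: $c\to\infty$ and $c/n\to0$.* By Lemma 2 we can choose $\alpha$ with $\lambda=\sigma/\sqrt{2c}$. Lemma 10 gives $C^F\le(1+o(1))\sigma\sqrt{2c}$. Xin and Goldberg (2016, Lemmas 2 and 3) show that
$$C^*\ge\min_{x\ge0}\Big\{cx+\sum_{k=1}^L\frac1kE(S_k+kx)^-\Big\}.$$
Write the minimizer as $x=v\sigma/\sqrt c$, with $v\to v_0\in[0,\infty]$ along a subsequence. Let $W$ be standard Brownian motion. By the central limit theorem and Fatou's lemma,
$$\liminf\frac{C^*}{\sigma\sqrt c}\ge v_0+\int_0^\infty E(W_t+v_0t)^-\frac{dt}t=v_0+\frac1{2v_0}\ge\sqrt2 .$$

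*Case 4: $c/n\to\infty$.* Let $\tau=n/(n+c)$, and define $z$ by $P\{S_n>z\}=\tau$. By (3), $C^*\ge z$. By Chebyshev's inequality, $z=o(c)$. Log-concavity and $P\{S_n>0\}\ge1/e$ give
$$P\{S_n>(1+t)z\}\le\tau(e\tau)^t,\qquad t\ge0. \tag{9}$$
Fix $\varepsilon>0$ and take $\alpha=\varepsilon z/c$. Then $c\lambda\le\mu\varepsilon z$ and $n\lambda=o(z)$. It remains to show that eventually $u\le(1+4\varepsilon)z$. Suppose not.

If $n$ is bounded, (4) and (9) give $\alpha\le P\{S_n>u-n\lambda\}=o(1/c)$. This is a contradiction, since $z$ is bounded away from 0.

Let $n\to\infty$, and put $R_k=S_k+k\lambda$. Place one further demand in front of the event in (4), and require it to exceed $\mu$ by a small fixed amount. By (2),
$$n\alpha\le K\,E[R_{n+1};R_{n+1}>u]\le K_\varepsilon\,E(S_{n+1}-(1+2\varepsilon)z)^+ .$$
The mean $S_{n+1}/(n+1)$ is smaller than $S_n/n$ in convex order. So the right-hand side is at most $2K_\varepsilon E(S_n-(1+\varepsilon)z)^+$, which is $o(\tau z)$ by (9). This contradicts $n\alpha\ge\varepsilon\tau z$.

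*Case 5: $n\to\infty$ and $c/n\to\kappa\in(0,\infty)$.* We measure costs in units of $\sigma\sqrt n$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put
$$M(\beta)=\frac{1-\Phi(\beta)}{\phi(\beta)},\qquad V(\beta)=\beta+M(\beta).$$
Choose $\alpha$ with $\lambda=v\sigma/\sqrt n$. By Lemma 10, each limit point $\bar u$ of the scaled stock satisfies $\bar u\le1/(2v)$ and $v\le(\phi/\Phi)(\bar u-v)$. The ratio $\phi/\Phi$ is decreasing. Taking $v=1/\sqrt{2\kappa}$ or $v=\phi(\beta)/\Phi(\beta)$ therefore gives, for every $\beta$,
$$\limsup C^F\le\min\Big\{\sqrt{2\kappa},\ \beta+(\kappa+1)\frac{\phi(\beta)}{\Phi(\beta)}\Big\}. \tag{10}$$

For the lower bound let $\beta\ge0$ and $y>0$. In Lemma 1, stop when $S_k\le-y\sigma\sqrt m$, or at time $m$ if $S_m\le\beta\sigma\sqrt m$. By Donsker's theorem and the reflection principle, the quantities $P\{\zeta>m\}$, $E[S_m;\zeta>m]/(\sigma\sqrt m)$ and $E[\min(\zeta,m)]/m$ converge to
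$$\int_\beta^\infty\big(\phi(x)-\phi(x+2y)\big)dx,\quad\int_\beta^\infty x\big(\phi(x)-\phi(x+2y)\big)dx,\quad\int_0^1\big(2\Phi(y/\sqrt t)-1\big)dt .$$
As $y\downarrow0$ these are asymptotic to $2y\phi(\beta)$, $2y\phi(\beta)V(\beta)$ and $4y\phi(0)$. In this double limit $c_\zeta/m\to2e^{\beta^2/2}-1$ and $V_\zeta/(\sigma\sqrt m)\to V(\beta)$.

If $\kappa\le1$, take $m=\lfloor\kappa n\rfloor$ and $\beta=0$. Then $\liminf C^*\ge\sqrt{\pi\kappa/2}\ge\frac56\sqrt{2\kappa}$.

If $\kappa>1$, take $m=n$ and choose $\beta$ with $\kappa=2e^{\beta^2/2}-1$. Then $\liminf C^*\ge V(\beta)$, and Appendix B shows that (10) is at most $\frac65V(\beta)$. ∎

## 7. Conclusions

In this paper we gave proofs for the observed performance of the $FP_3$-policy. Two facts explain its cost. The stockout probability is log-concave in the state, so holding it fixed improves on the base stock trade-off between stock and service. Holding the expected lost sales fixed turns Lemma 3 into an improvement on the constant order trade-off. Under shifted exponential demand the policy does both exactly. Under log-concave demand it does both in the limit, because its orders become almost constant. That smoothing is, up to logarithmic factors, the most that a policy with comparable stock and service can offer its supplier.

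Several questions remain open. The factors $5/4$ and $6/5$ are well above the gaps seen in simulation, and we have not compared the $FP_3$-policy with the capped base stock or projected inventory level policies. We have no explicit guarantee at a finite lead time for other demand distributions, and no results for hyperexponential demand, which is not log-concave. Finally, the power of the logarithm in Theorem 3 is crude, so that theorem identifies a rate and should not be used as a numerical estimate.

## Appendix A. Proof of (5) and (7)

Let $g_k=1/(2\psi_k(k))$. Ramanujan's sequence $g_k-\rho_k$ decreases to $1/3$ (Szegő 1928, Watson 1929), and at $k=1$ it equals $e/2-1<0.36$. Stirling's formula gives $\frac\pi2k\le g_k^2\le\frac\pi2(k+\frac15)$. For $k\ge2$,
$$\log\frac{g_k}{g_{k-1}}=\sum_{j\ge1}\frac1{j(j+1)k^j}\ge-\log\Big(1-\frac1{2k}\Big).$$
Hence $\rho_k-\rho_{k-1}\ge g_k-g_{k-1}\ge g_k/(2k)\ge\frac\pi2\psi_k(k)$. So $\rho_k$ increases and $B_k-\frac2\pi\rho_k$ is non-increasing. The first values are
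$$\rho_1=1,\quad\rho_2=\tfrac32,\quad\rho_3=\tfrac{17}9,\qquad B_1<1.368,\quad B_2<1.639,\quad B_3<1.863 .$$

*Proof of (5).* We have $\rho_{k+1}-\rho_k\le\sqrt{\pi/2}\,(\sqrt{2.2}-1)+0.03<\frac23$. Since $B_k\le\frac2\pi\rho_k+0.74$ and $k+1\ge\frac2\pi g_k^2+0.8$,
$$c_k=2g_kB_k-(k+1)\le\tfrac2\pi\rho_k^2+1.48g_k-0.8\le0.64\rho_k^2+1.48\rho_k-0.26 .$$
This is at most $H(\rho_k)-0.1$, because $0.14x^2-0.23x+0.16>0$ for all $x$. ∎

*Proof of (7).* The function $\langle U,W\rangle=UW/(U+W)$ is increasing, concave and homogeneous, and hence superadditive. Write $\rho=\rho_L$ and $y=M/\rho\in(0,1]$. By (6) and $V^2\ge2V\rho-\rho^2$,
$$U\ge\rho\,\frac{1+9y^2}{8y}+1,\qquad W\ge\rho\,\frac{25-5y+25y^2}{32y^2}+W_0,\qquad W_0=\frac54+\frac{n-\frac58\rho^2}{\rho}.$$
Here $n\ge\frac58(\rho+\frac13)^2$, so $W_0\ge\frac53$. Next,
$$\frac{8y}{1+9y^2}+\frac{32y^2}{25-5y+25y^2}\le\frac{38}{25}.$$
Indeed, with $y=\frac12+t$ and denominators cleared, this reads
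$$1.025+6.1t+t^2(66.4-160.4t+54t^2)\ge0 .$$
For $t\le0$ the left-hand side is at least $1.025+6.1t+66.4t^2>0$. For $0\le t\le\frac12$ the bracket is at least $-0.3$, which suffices.

It follows that $\langle U,W\rangle\ge\frac{25}{38}\rho+\langle1,W_0\rangle$. For $L=1$, $W_0=\frac{21}8$ and this bound exceeds $1.38$. For $L=2$, $W_0>2$ and it exceeds $1.65$. For $L\ge3$ it is at least $\frac{25}{38}\rho_L+\frac58$. That exceeds $1.867>B_3$ at $L=3$, and it exceeds $B_L$ for all larger $L$ because $\frac{25}{38}>\frac2\pi$. ∎

## Appendix B. The constant 6/5

As in Theorem 2, Cauchy–Schwarz gives $MV\ge1$, and $V'=\beta M$. Hence $V^2\ge\pi/2+\beta^2$.

For $\beta\le0.59$ we have $\kappa=2e^{\beta^2/2}-1\le0.72(\pi/2+\beta^2)$. The inequality holds at both endpoints, and its left-hand side is convex in $\beta^2$. Thus $\sqrt{2\kappa}\le1.2V$.

For $\beta\ge0.59$, the second term in (10) equals $\beta+\sqrt{2/\pi}/\Phi(\beta)$. So we need
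$$\sqrt{2/\pi}\,/\,\Phi(\beta)\le0.2\beta+1.2M(\beta).$$
Both sides are convex. The left-hand side is decreasing, and at $\beta=0.59,\ 0.9,\ 1.3$ it is below $1.105,\ 0.978,\ 0.884$.

From $M(0.6)=0.8230\ldots$ and $M(1)=0.6556\ldots$, the tangents at these two points show that the right-hand side is at least $1.35-0.41\beta$ and at least $1.2-0.22\beta$. The first line settles $[0.59,0.9]$ and the second settles $[0.9,1.3]$. For $\beta\ge1.3$, the right-hand side equals $0.2V+M\ge2\sqrt{0.2}>0.894$. ∎
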